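# Erev–Roth Learning in Generic Supermodular Games Converges with a Large Base Payoff and Can Cycle without One

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether players who use the cumulative reinforcement rule of Erev and Roth (1998) find a strict Nash equilibrium when they do not start near one. We consider finite, strictly supermodular games with totally ordered actions and no payoff ties. If a sufficiently large constant is added to all payoffs, learning converges to a strict Nash equilibrium with probability one, from all positive initial propensities, and mistakes vanish according to exact power laws.

The constant cannot be dispensed with. In some games of this class learning cycles forever with positive probability. This happens with five players and, if more players are allowed, with a ratio of largest to smallest payoff arbitrarily close to one.

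The convergence proof uses a result that holds in every finite game. With a large enough base payoff, the process is asymptotic to a single trajectory of a perturbed replicator dynamics, and the random initial point of that trajectory has a density.

JEL: C72, C73, D83.

## 1 Introduction

In the model of Roth and Erev (1995) and Erev and Roth (1998), a player chooses each action with probability proportional to the total payoff it has earned her. She needs to know nothing about the game or her opponents. If such players reach an equilibrium, that equilibrium has a foundation which asks very little of them.

Ianni (2007) proposes a minimal test for the model: experienced players who are already close to a strict Nash equilibrium should go on to learn it. Her approach puts all players on a common deterministic clock and compares the process, over an infinite horizon, with a contracting trajectory of the replicator dynamics. It leaves open whether the players ever get close.

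The natural place to ask this is in games with strategic complementarities. These include many models of coordination, technology adoption and price competition. Generically they have strict equilibria, often several, and they need not have a potential.

We show that the answer depends on the level of payoffs, which plays no role in equilibrium analysis or in the replicator dynamics. Fix a strictly supermodular game without ties, and pay each player a base amount $M$ per round on top of her payoff. If $M$ exceeds a threshold that depends only on the game, learning converges almost surely to a strict Nash equilibrium (Theorem 1). The theorem concerns the original process, with no renormalization of the urns. Without the base payoff, play can cycle forever, even when all payoffs lie within one percent of each other (Theorem 2).

The reason is the Law of Practice. A player's speed of learning is inversely proportional to her accumulated earnings, so it depends on what the others have done. This feedback can stabilize a cycle that complementarities would otherwise destroy. A large base payoff weakens the feedback, although it never removes it.

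We also obtain an infinite horizon approximation that needs no contraction hypothesis (Theorem 3). In any finite game with a large enough base payoff, the process follows one deterministic trajectory forever. The initial point of the trajectory has a density, so behaviour that occurs only on a null set of initial points has probability zero.

Section 2 sets up the model and Section 3 reviews earlier work. Section 4 states the results and explains the argument, and Section 5 concludes. All proofs are in the Appendix.

## 2 The model

There are $N\ge2$ players. Player $i$ has actions $1,\dots,m_i$, with $m_i\geq 2$, and a payoff function $u^i$, extended multilinearly to the set $\Delta$ of mixed profiles. Put
$$f^i_k(a_{-i})=u^i(k+1,a_{-i})-u^i(k,a_{-i}).$$
The game is *strictly supermodular* if every $f^i_k$ is strictly increasing in each $a_j$, $j\ne i$. It is *without ties* if $u^i(k,a_{-i})\neq u^i(l,a_{-i})$ whenever $k\ne l$, in which case every pure equilibrium is strict. Games with both properties form an open subset of full measure in the cone of supermodular games.

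Player $i$ receives $\pi^i=M+u^i>0$. She holds propensities $b^i_k(n)>0$, whose sum is $\gamma^i(n)$. In round $n=0,1,\dots$ the players independently draw a profile $a(n)$ and update:
$$\Pr[a_i(n)=k\mid\mathcal F_n]=x^i_k(n)=\frac{b^i_k(n)}{\gamma^i(n)},\qquad b^i_k(n+1)=b^i_k(n)+\pi^i(a(n))\,\mathbf 1\{a_i(n)=k\}.\tag{1}$$
Here $\mathcal F_n$ is the history before round $n$.

We use the log odds $\xi^i_k=\log(x^i_{k+1}/x^i_k)$, which identify the interior of $\Delta$ with $\mathbb R^d$, $d=\sum_i(m_i-1)$. Functions of $x$ are also regarded as functions of $\xi$. If $F^i_k$ is the expectation of $f^i_k$ under $x$, the replicator dynamics reads $\dot\xi=F(\xi)$.

Multiplying all payoffs and propensities by one positive number leaves $x(n)$ unchanged. After an affine normalization of $u$, taking $M$ large is therefore the same as taking
$$\pi^i=1+\varepsilon u^i,\qquad 0\le u^i\le1,\tag{2}$$
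with $\varepsilon>0$ small. Let $v^i(n)=n^{-1}\sum_{m<n}u^i(a(m))$. Then $\gamma^i(n)=\gamma^i(0)+n(1+\varepsilon v^i(n))$, and the expected motion in the time $t=\log n$ is
$$\dot\xi^i=\frac{\varepsilon F^i(\xi)}{1+\varepsilon v^i},\qquad \dot v^i=u^i(x)-v^i.\tag{3}$$

## 3 An overview

Laslier et al. (2001) show that a strict equilibrium is learned with positive probability. Ianni (2007) estimates that probability for the renormalized process started nearby. Systems like (3), which keep track of the individual clocks, appear in Hopkins (2002), Beggs (2005) and Hopkins and Posch (2005).

Global results have relied on dominance or on a Ljapunov function. Beggs (2005) proves that iteratively dominated actions are eliminated. He also proves convergence in constant-sum games whose equilibrium is unique, provided it is pure or the game is $2\times2$. Hopkins and Posch (2005) treat two-player rescaled partnership games. In a supermodular game, iterated dominance only confines play between the extreme equilibria (Milgrom and Roberts (1990)).

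More is known when players observe their opponents or their foregone payoffs. Berger (2007) proves convergence of continuous-time fictitious play under complementarities and diminishing returns. D'Andrea et al. (2024) treat exponential weights in games whose payoffs are positive on the diagonal and zero elsewhere. The closest analogue of Theorem 1 is the convergence of stochastic fictitious play to perturbed equilibria in strictly supermodular games, due to Hofbauer and Sandholm (2002) and, in full generality, Benaïm and Faure (2012).

That result rests on the theory of cooperative systems (Hirsch (1985)), which meets two obstacles here. First, system (3) is not cooperative. Second, the relevant limit sets lie on the boundary of $\Delta$, at infinity in log odds, where both the interaction and the noise degenerate. The second obstacle also prevents a direct appeal to results on singular perturbations of monotone systems, such as Wang and Sontag (2008).

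Several of our tools are borrowed.

- Shadowing of stochastic approximations comes from Benaïm and Hirsch (1996) and Benaïm (1999), and reduction to a slow manifold from Fenichel (1979).
- Obtaining a density from a sufficiently accurate Gaussian approximation is an idea of Fournier and Printems (2010).
- Contraction of cones goes back to Birkhoff (1957). Its use along a nonlinear flow is called differential positivity by Forni and Sepulchre (2016).
- Testing a cycle through a linear return map follows Shapley (1964), Krishna and Sjöström (1998) and Biggar and Papadimitriou (2026).

## 4 The main results

**Theorem 1** *Let $u$ be strictly supermodular and without ties. There is a number $M_0$, depending only on $u$, such that for every $M\ge M_0$ and all positive initial propensities, the process (1) converges almost surely to a (random) strict Nash equilibrium $a^*$. Moreover, almost surely, for every $i$ and $k\ne a^*_i$,*
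$$n^{\,1-\pi^i(k,a^*_{-i})/\pi^i(a^*)}\;x^i_k(n)$$
*converges to a positive finite limit.*

The next result shows that some base payoff is needed. It also shows that no bound on the relative spread of payoffs works for all games at once.

**Theorem 2** *There are strictly supermodular games $\pi$ without ties, with two actions per player, that have the following property. From all positive initial propensities, with positive probability, no player's mixed strategy converges and the weight that $x(n)$ puts on pure Nash equilibria tends to zero. Such a game can be chosen*

*(a) with five players and payoffs in $[1,5]$; or*

*(b) for any $\omega>0$, with payoffs in $[1,1+\omega]$ and a number of players that depends on $\omega$.*

The third result makes no assumption on the strategic structure.

**Theorem 3** *Let $u$ be any finite game with values in $[0,1]$. There are $\varepsilon_0>0$ and $C$ such that for each $0<\varepsilon\le\varepsilon_0$ there is a function $V:\Delta\to[0,1]^N$, with $\|V\|_{C^3}\le C$, that has the following property. Let $\Phi$ be the flow of*
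$$\dot\xi^i=\frac{\varepsilon F^i(\xi)}{1+\varepsilon V^i(\xi)}.\tag{4}$$
*For the process (1) with payoffs (2) and any positive initial propensities, there is a random vector $\zeta$ with a Lebesgue density on $\mathbb R^d$ such that, almost surely,*
$$\xi(n)-\Phi_{\log n}(\zeta)=O(n^{-2/5}).$$

**Remark 1** Theorem 1 applies to each game of Theorem 2 once a large constant is added to its payoffs. The constant does not change the replicator dynamics, and by Lemma 6 almost all replicator trajectories of these games converge. Thus the replicator dynamics does not determine whether reinforcement learning converges.

We now outline the proof of Theorem 1. By Theorem 3, it suffices to show that almost every solution of (4) converges to a strict equilibrium. Raise all initial log odds by the same infinitesimal amount, and let $h(t)$ be the resulting displacement at time $t$.

In a game without ties, a player cannot keep mixing unless somebody else mixes too (Lemma 4). Complementarity then spreads the displacement among the players faster than the clocks can distort it, so $h(t)$ stays positive (Lemma 5). Since log odds move at bounded speed, the average of $h(t)$ over a segment of initial points grows at most linearly.

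On the other hand, $h(t)$ grows faster than linearly along every solution that fails to converge to a strict equilibrium (Lemma 6). To see this we compare it with $\xi-t\dot\xi$, the displacement produced by rescaling space and time together. That vector nearly solves the same linear equation as $h$. It has size of order $t$ near every pure profile that is not an equilibrium, and it turns out to be negligible relative to $h$. The two growth estimates are compatible only if such solutions form a null set.

## 5 Conclusions

In a generic supermodular game with a large enough base payoff, cumulative reinforcement finds a strict equilibrium from any starting point. With the same incentives and a lower base payoff it may never settle. A flat payment per round slows each player down, yet it can be what allows the group to coordinate.

We have not computed $M_0$. Theorem 1 does not cover games with ties or with merely weak complementarities. Our examples have at least five players, and we do not know whether two-player games need a base payoff at all.

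## Appendix

We write $|\cdot|$ for the sup norm and $\mathbf 1$ for the vector of ones. The positive constants $c,C$ may change from line to line.

In Lemmas 4–6, $u$ has values in $[0,1]$ and is strictly supermodular and without ties. Choose $\mu\in(0,1]$ such that $|u^i(k,a_{-i})-u^i(l,a_{-i})|\ge\mu$ for $k\neq l$, and such that $f^i_k$ rises by at least $\mu$ whenever an opponent raises her action. We study
$$\dot\xi=H(\xi)\equiv F(\xi)+R(x(\xi)),\qquad \|R\|_{C^1(\Delta)}\le\eta_0,\tag{5}$$
where $\eta_0>0$ is small and depends only on $u$. A solution is *unsettled* if it does not converge to a strict equilibrium.

Let $\nu_i=\sum_{k<l}(l-k)^2x^i_kx^i_l$ be the variance of $i$'s action, and let $\nu=\sum_i\nu_i$. Then $1-\max_kx^i_k\le2\nu_i$, and $|\dot\nu_i|\le C\nu_i$ along solutions. For $h\in\mathbb R^d$ put $\hat h^j(k)=\sum_{l<k}h^j_l$. Differentiating $x(\xi)$ gives
$$(Dx\,h)^j_k=\sum_lx^j_kx^j_l\,[\hat h^j(k)-\hat h^j(l)].\tag{6}$$
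In particular, $\|DF\|\le C\nu$ and $\|DH-DF\|\le C\eta_0\nu$.

If $\nu_0$ and $\eta_0$ are small enough, the following holds.

$(*)$ Whenever $\nu-\nu_i\le\nu_0$, the opponents of $i$ have a unique most likely profile. If $k$ is better than $l$ against that profile, then $\frac{d}{dt}\log(x^i_k/x^i_l)\ge\mu/2$.

**Lemma 4** *There are positive constants $L_0,\nu_1,c$, depending only on $u$, such that:*

*(a) Along any solution of (5), if $\int_I\nu\ge L_0$ on an interval $I$, then $\int_I(\nu-\nu_i)\ge1$ for every $i$.*

*(b) Along an unsettled solution, $|\xi(t)-t\dot\xi(t)|\ge ct$ at every $t\ge0$ with $\nu\le\nu_1$. Also, $\int_t^{C'(1+t)}\nu\ge c$ for all $t\geq0$, where $C'$ depends on the solution.*

**Proof.** (a) We may assume that $I$ is bounded. Cut it into unit intervals and one shorter remainder. A unit interval on which $\nu-\nu_i$ somewhere exceeds $\nu_0$ contributes at least $c$ to $\int_I(\nu-\nu_i)$. There are thus at most $C\int_I(\nu-\nu_i)$ such intervals, and the others form at most $1+C\int_I(\nu-\nu_i)$ runs.

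On a run, the opponents' most likely profile is constant. By $(*)$, each $\log(x^i_k/x^i_l)$ is then monotone with speed at least $\mu/2$. Since
$$x^i_kx^i_l\le\exp\left(-|\log(x^i_k/x^i_l)|\right),\tag{7}$$
the integral of $\nu_i$ over a run is at most $C$. Hence $\int_I\nu\le C(1+\int_I(\nu-\nu_i))$, and we take $L_0=2C$.

(b) Suppose $\nu\le\nu_1$, and let $a$ be the most likely profile. For small $\nu_1$, all ratios $x^i_k/x^i_{a_i}$ with $k\neq a_i$ are at most $4\nu_1$, and these bounds in turn imply $\nu<\nu_0$. If $a$ were an equilibrium, $(*)$ would make all the ratios decrease exponentially from then on, and the solution would converge to $a$.

So some player $i$ has a better reply $k$ to $a$. The quantity $\ell=\log(x^i_k/x^i_{a_i})$ is a linear function of $\xi$, with $\ell\le0$ and $\dot\ell\ge\mu/2$. Thus $\ell-t\dot\ell\le-\mu t/2$, which proves the first claim. Moreover, a spell with $\nu\le\nu_1$ that is under way at $t$ ends within time $2|\ell(t)|/\mu=O(1+t)$. The unit interval that follows a time with $\nu\ge\nu_1$ has $\int\nu\ge c$. This proves the second claim. ∎

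For $\kappa>1$, define the closed convex cone $K_\kappa=\{h\ge0:\max h\le\kappa\min h\}$.

**Lemma 5** *There are $\kappa\ge4$, $L$ and $C$ such that the following holds for small $\eta_0$. Let $\dot h=DH(\xi(t))h$ along a solution of (5), with $h(s)\in K_\kappa$, and let $t\geq s$. If $\int_s^t\nu\le L$, then*
$$\tfrac12\min h(s)\le\min h(t)\le\max h(t)\le C\min h(s).$$
*If $\int_s^t\nu=L$, then also $h(t)\in K_{3\kappa/4}$ and $\min h(t)\ge2\min h(s)$.*

**Proof.** Normalize so that $\min h(s)=1$. Along the same solution, let $\dot g=DF(\xi(t))g$ with $g(s)=h(s)$, and put $\sigma_j=\operatorname{Cov}_x(a_j,\hat g^j(a_j))$. By (6),
$$\dot g^i_k=\sum_{j\ne i}\operatorname{Cov}_x\big(\mathrm E[f^i_k\mid a_j],\,\hat g^j(a_j)\big).$$
The increments of $\mathrm E[f^i_k\mid a_j]$ lie in $[\mu,2]$. Hence $DF$ has nonnegative entries, $g$ is nondecreasing, and
$$\mu\sum_{j\ne i}\sigma_j\le\dot g^i_k\le2\sum_{j\ne i}\sigma_j,\qquad \sigma_j\ge\nu_j\min_lg^j_l.\tag{8}$$

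We claim that for some $C_0\ge1$ that depends only on $u$, and all $t\ge s$,
$$\max g(t)\le C_0\,[\max g(s)+\min g(t)].\tag{9}$$
If $\int_s^t\nu\le L_0$, this follows from Gronwall's inequality. Otherwise choose $t'$ with $\int_{t'}^t\nu=L_0$. Let $j$ maximize $\int_s^{t'}\sigma_j$, and call the maximum $\bar\sigma$. Gronwall's inequality and (8) give
$$\max g(t)\le C\max g(t')\le C[\max g(s)+2N\bar\sigma].$$
At time $t'$, every coordinate of every player other than $j$ is at least $\mu\bar\sigma$. By (8) and Lemma 4(a), each coordinate of player $j$ then gains at least $\mu^2\bar\sigma$ during $[t',t]$. So $\min g(t)\ge\mu^2\bar\sigma$, which proves (9).

Set $\kappa=4C_0$ and $L=\lceil\kappa/\mu\rceil L_0$. When $\int_s^t\nu=L$, Lemma 4(a) and (8) give $\min g(t)\ge\kappa$. Then (9) gives $g(t)\in K_{\kappa/2}$.

Finally, as long as $\int_s^t\nu\le L$, Gronwall's inequality gives $|g(t)|\le\kappa e^{CL}$ and $|h(t)-g(t)|\le C\eta_0\kappa Le^{CL}$. Choose $\eta_0$ so that the last bound is at most $1/2$. All the assertions follow. ∎

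**Lemma 6** *For small $\eta_0$, the solution of (5) converges to a strict Nash equilibrium from Lebesgue almost every initial point.*

**Proof.** Let $h$ solve $\dot h=DH(\xi(t))h$ with $h(0)=\mathbf 1$. Divide time into blocks $[t_j,t_{j+1}]$, with $t_0=0$, on each of which $\int\nu=L$. If $\int_0^\infty\nu$ is finite, there is a last, unbounded block with $\int\nu\le L$. Write $h_j=h(t_j)$. Lemma 5 gives
$$h_j\in K_{3\kappa/4},\qquad\min h_j\ge2^j,\qquad \min h(t)\ge c\max h(s)>0\quad(s\le t).\tag{10}$$

Let $\xi(t;z)$ denote the solution that starts at $z$. Each coordinate of $h$ is positive and satisfies
$$\int_0^1h^i_k(t;z+r\mathbf 1)\,dr=\xi^i_k(t;z+\mathbf 1)-\xi^i_k(t;z)\le1+Ct.$$
By Fatou's lemma and Fubini's theorem, the initial points for which $\min h(t)/t\to\infty$ form a null set. We show that every unsettled solution has this property. From now on, constants may depend on the solution.

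*Step 1: an approximate solution of the linear equation.* By Lemma 4(b) there are infinitely many blocks, and $1+t_j\le C^j$. The vector $w=\xi-t\dot\xi$ satisfies
$$\dot w=DH(\xi)w-DH(\xi)\xi.$$
By (6) and (7), for every $r>0$,
$$|DH(\xi)\xi|\le C\sum_i\sum_{k<l}x^i_kx^i_l\,|\log(x^i_k/x^i_l)|\le C(r\nu+e^{-r/2}).$$
Taking $r=2\log(2+t_{j+1})$ shows that the integral of this term over block $j$ is $O(j+1)$. Let $P_j(t)$ be the propagator of the linear equation from $t_j$ to $t$. Its norm is at most $e^{CL}$ on the block, so there
$$w(t)=P_j(t)w(t_j)+O(j+1).\tag{11}$$

*Step 2: $w$ aligns with $h$.* Write $K=K_\kappa$ and define
$$\alpha_j=\sup\{\alpha:w(t_j)-\alpha h_j\in K\},\qquad\beta_j=\inf\{\beta:\beta h_j-w(t_j)\in K\}.$$
Every $g\in K_{3\kappa/4}$ is the centre of a ball of radius $c|g|$ contained in $K$. Hence $\alpha_j\le\beta_j$ are finite, and changing $w(t_j)$ by a vector $z$ changes them by at most $C|z|/|h_j|$.

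The vectors $w(t_j)-\alpha_jh_j$ and $\beta_jh_j-w(t_j)$ lie in $K$. Their images under $P_j(t_{j+1})$ lie in $K_{3\kappa/4}$ and sum to $(\beta_j-\alpha_j)h_{j+1}$. One image has at least half the norm of the sum, so it stays in $K$ when $c(\beta_j-\alpha_j)h_{j+1}$ is subtracted. With $e_j=C(j+1)2^{-j}$, (10) and (11) now give
$$\alpha_{j+1}\ge\alpha_j-e_j,\qquad\beta_{j+1}\le\beta_j+e_j,\qquad\beta_{j+1}-\alpha_{j+1}\le(1-c)(\beta_j-\alpha_j)+2e_j.$$
Thus $\alpha_j$ and $\beta_j$ have a common finite limit $\alpha$. Since $\alpha_jh_j\le w(t_j)\le\beta_jh_j$, another use of (10) and (11) yields
$$w(t)=\alpha h(t)+o(\min h(t)).\tag{12}$$

*Step 3: superlinear growth.* Let $t$ be large. If $\nu>\nu_1$ throughout $[t/2,t]$, then at least $ct$ blocks have elapsed, and $\min h(t)\ge c2^{ct}$. Otherwise, Lemma 4(b) gives $s\in[t/2,t]$ with $|w(s)|\ge ct$. In that case (10) and (12) give
$$(|\alpha|+o(1))\min h(t)\ge ct.$$

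Suppose $\alpha\ne0$. Then $\min h(t)\ge ct$ for all large $t$. By (12), each coordinate of $\frac d{dt}(\xi/t)=-w/t^2$ eventually has a fixed sign and modulus at least $c/t$. This is impossible, because $\xi/t$ is bounded for $t\geq1$. So $\alpha=0$, and the two alternatives above give $\min h(t)/t\to\infty$. ∎

We turn to Theorem 3. The game is now arbitrary and payoffs are given by (2). Fix a small numerical constant $\delta\in(0,1/40]$, to be specified in the proof of the theorem. Every smallness condition on $\varepsilon$ below depends only on $u$ and $\delta$.

**Lemma 7** *For small $\varepsilon$ there is $V:\Delta\to[0,1]^N$, bounded in $C^3$ uniformly in $\varepsilon$, such that $\dot V=u-V$ along solutions of (4). There is also a matrix function $Q(\xi)$, with $\|Q\|_{C^2}\le C\varepsilon^2$, such that*
$$Z(t,\xi,v)=\Phi_{-t}(\xi)+D\Phi_{-t}(\xi)\,Q(\xi)\,(v-V(\xi))$$
*has the following properties for $t\ge0$ and $v\in[0,1]^N$. Its first and second derivatives are $O(e^{\delta t})$, and its total derivative along (3) is $O(e^{\delta t}|v-V(\xi)|^2)$.*

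**Proof.** For $W:\Delta\to[0,1]^N$, let $\phi^W$ be the flow on $\Delta$ of
$$\dot x^i_k=\varepsilon x^i_k\,\frac{u^i(k,x^{-i})-u^i(x)}{1+\varepsilon W^i(x)},$$
and define
$$(\mathcal TW)(x)=\int_0^\infty e^{-t}u(\phi^W_{-t}x)\,dt.$$
If $\|W\|_{C^4}\le1/\varepsilon$, the vector field has $C^4$ norm at most $C\varepsilon$. The first four derivatives of $\phi^W_{-t}$ are then at most $Ce^{C\varepsilon t}$, so $\|\mathcal TW\|_{C^4}\le C_1$, with $C_1$ independent of small $\varepsilon$.

For $\varepsilon\le1/C_1$, the map $\mathcal T$ therefore preserves the set $\|W\|_{C^4}\le C_1$. On this set, Gronwall's inequality gives $\|\mathcal TW-\mathcal TW'\|_\infty\le C\varepsilon^2\|W-W'\|_\infty$. The iterates converge uniformly, and hence in $C^3$, to a fixed point $V$. Differentiating $V=\mathcal TV$ along the flow gives $\dot V=u-V$.

Write (4) as $\dot\xi=\varepsilon H(\xi)$. The first three derivatives of $\Phi_t$ are at most $Ce^{C\varepsilon|t|}$, and we take $C\varepsilon\le\delta$. With $y=v-V(\xi)$, system (3) becomes
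$$\dot\xi=\varepsilon H+\varepsilon^2By+O(|y|^2),\qquad\dot y=-\Lambda y+O(|y|^2),\tag{13}$$
where $(By)^i=-F^iy^i/(1+\varepsilon V^i)^2$ and $\Lambda=I+\varepsilon^2DV\,B$.

Let $Y(t,\xi)$ solve $\dot Y=-\Lambda(\Phi_t\xi)Y$ with $Y(0)=I$. This matrix and its first two derivatives in $\xi$ are $O(e^{-t+C\varepsilon t})$. Set
$$Q(\xi)=\varepsilon^2\int_0^\infty[D\Phi_t(\xi)]^{-1}B(\Phi_t\xi)\,Y(t,\xi)\,dt.$$
Differentiation under the integral gives the bound on $Q$, and hence the bounds on the derivatives of $Z$.

Along the truncated system $\dot\xi=\varepsilon H$, $\dot y=-\Lambda y$, the second term of $Z$ equals
$$\varepsilon^2\int_t^\infty D\Phi_{-s}(\xi(s))\,B(\xi(s))\,y(s)\,ds.$$
Its derivative is therefore $-\varepsilon^2D\Phi_{-t}By$. Passing to the full system (13) changes this derivative by $O(e^{\delta t}|y|^2)$. Along (13), the first term of $Z$ has derivative
$$D\Phi_{-t}\,(\dot\xi-\varepsilon H)=\varepsilon^2D\Phi_{-t}By+O(e^{\delta t}|y|^2).$$
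The terms linear in $y$ cancel. ∎

In Lemma 8 and the proof of Theorem 3, the constants in estimates on the process may depend on $\varepsilon$ and on the initial propensities. Put $y(n)=v(n)-V(x(n))$. Call round $n$ *regular* if
$$\min_{i,k}x^i_k(n)\ge n^{-\delta}\qquad\text{and}\qquad|y(n)|\le n^{-1/2+\delta}.$$

**Lemma 8** *For small $\varepsilon$, the probability that some round $m\ge n$ is not regular is at most $Cn^{-c}$.*

**Proof.** For $0<p<b$, let $g_p(b)=\Gamma(b-p)/\Gamma(b)$, where $\Gamma$ is Euler's function. The function $g_p$ is decreasing, is asymptotic to $b^{-p}$, and satisfies $g_p(b+1)=(1-p/b)g_p(b)$. Whenever payoffs are at least one and $b^i_k(n)>p$, it follows that
$$\mathrm E[g_p(b^i_k(n+1))\mid\mathcal F_n]\le\Big(1-\frac p{\gamma^i(n)}\Big)g_p(b^i_k(n)).\tag{14}$$
Take $p$ smaller than all initial propensities. Then $\mathrm E[b^i_k(n)^{-p}]\le Cn^{-p/(1+\varepsilon)}$. For $\varepsilon\le\delta/4$, Markov's inequality gives
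$$\Pr[b^i_k(n)<n^{1-\delta/2}]\le Cn^{-p\delta/4}.$$
Propensities never decrease, so a union bound over powers of two deals with the first requirement.

Since $V$ is $C^2$ on $\Delta$, the increments of $y(n)$ are $O(1/n)$. By Lemma 7, their conditional mean is $-y(n)/n$, plus a term of size at most $C\varepsilon^2|y(n)|/n$, plus $O(n^{-2})$. Here $C$ depends only on $u$. Let $s_k(n)=\mathrm E\|y(n)\|_2^{2k}$. For small $\varepsilon$ and large $n$, Taylor's formula gives
$$s_k(n+1)\le\Big(1-\frac{3k}{2n}\Big)s_k(n)+\frac{C_k}{n^2}\big(s_{k-1}(n)+n^{-2k+2}\big).$$
Induction on $k$ yields $s_k(n)=O(n^{-k})$. Markov's inequality with $2k\delta\geq2$ and a union bound deal with the second requirement. ∎

**Proof of Theorem 3**

*Step 1: the limit trajectory.* Let $\zeta_m=Z(\log m,\xi(m),v(m))$ and $D_m=\zeta_{m+1}-\zeta_m$. At a regular round, the increment of $(\log m,\xi(m),v(m))$ is $O(m^{-1+\delta})$. Its conditional mean is $1/m$ times the vector field (3), extended by $\dot t=1$, up to $O(m^{-2+2\delta})$. Lemma 7 and Taylor's formula give
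$$|D_m|\le Cm^{-1+2\delta},\qquad|\mathrm E[D_m\mid\mathcal F_m]|\le Cm^{-2+3\delta}.\tag{15}$$

Let $\tau_n$ be the first $m\ge n$ that is not regular or has $|\zeta_m-\zeta_n|>n^{-1/2+3\delta}$. Lemma 8, (15) and Doob's inequality for the stopped process give
$$\Pr[\tau_n<\infty]\le Cn^{-c}.\tag{16}$$
Apply the Borel–Cantelli lemma along powers of two. Almost surely, all late rounds are regular and $\zeta_m$ converges to a limit $\zeta$, with error $O(m^{-1/2+3\delta})$. At a regular round, for any $z\in\mathbb R^d$,
$$|\xi(m)-\Phi_{\log m}(z)|\le Cm^\delta\big(|\zeta_m-z|+m^{-1/2+2\delta}\big).\tag{17}$$
Taking $z=\zeta$ gives the stated rate, since $4\delta\le1/10$.

*Step 2: the noise is nondegenerate.* For a pure profile $a$, let $\iota(\xi,a)\in\mathbb R^d$ consist of the successive differences in $k$ of
$$\frac{\pi^i(a)}{1+\varepsilon V^i}\cdot\frac{\mathbf 1\{a_i=k\}}{x^i_k}.$$
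At a regular round, Taylor's formula gives $mD_m=J_m(\xi(m),a(m))+O(m^{-1/2+3\delta})$, where
$$J_m(\xi,a)=D\Phi_{-\log m}(\xi)\,\big[\iota-\varepsilon H+Q\,(u(a)-V-DV\,\iota)\big].$$
Let $S_m(\xi)$ be the second moment matrix of $J_m(\xi,a)/m$ when $a$ has law $x(\xi)$.

For $\theta\in\mathbb R^d$, summation by parts gives
$$\theta\cdot\iota=\sum_i\frac{\pi^i(a)}{1+\varepsilon V^i}\,X_i,\qquad X_i=\frac{\theta^i_{a_i-1}-\theta^i_{a_i}}{x^i_{a_i}},$$
with the convention $\theta^i_0=\theta^i_{m_i}=0$. The $X_i$ are independent and centred, and $\sum_i\mathrm EX_i^2\ge c|\theta|^2$. Their coefficients differ from one by at most $\varepsilon$. The standard deviation of $\theta\cdot\iota$ is therefore at least $(1-\varepsilon\sqrt N)(\sum_i\mathrm EX_i^2)^{1/2}$. Since $Q=O(\varepsilon^2)$ and $\|D\Phi_{\log m}\|\le Cm^\delta$, for small $\varepsilon$ we obtain
$$S_m(\xi)\ge c\,m^{-2-2\delta}I\qquad\text{for all }\xi.\tag{18}$$

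*Step 3: Gaussian comparison.* Fix a large $n$ and consider $n\le m<n^2$. We write $X\lesssim X'$ if $X\le Cn^{k\delta}X'$, where $k$ is a numerical constant that does not depend on $\delta$ or on the game. Finitely many such bounds occur, and we choose $\delta$ so that $k\delta<1/20$ in all of them.

The matrices $S^\circ_m=S_m(\Phi_{\log m}\zeta_n)$ are $\mathcal F_n$-measurable. On $\{\tau_n>m\}$, (17) gives $|\xi(m)-\Phi_{\log m}\zeta_n|\lesssim n^{-1/2}$. On the segment between these two points, all $x^i_k$ are at least $cm^{-\delta}$, so $J_m$ and its derivative in $\xi$ are $\lesssim1$. Hence, on $\{\tau_n>m\}$,
$$\|S_m^\circ\|\lesssim m^{-2},\qquad\big\|\mathrm E[D_mD_m^\top\mid\mathcal F_m]-S^\circ_m\big\|\lesssim m^{-2}n^{-1/2}.\tag{19}$$

We now use Lindeberg's replacement argument. Let $\psi$ be measurable with $|\psi|\le1$, and let $\frac12n^{-3/5}\le r\le n^{-3/5}$. For $n\le m\le n^2$, let $\psi_m$ be the convolution of $\psi$ with the centred Gaussian law of covariance $r^2I+\sum_{m\le j<n^2}S^\circ_j$. Its derivatives of order $k\le3$ are at most $Cr^{-k}$.

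Expand $\psi_{m+1}$ around $\zeta_m$, once with the increment $D_m$ and once with a centred Gaussian increment of covariance $S_m^\circ$. By (15) and (19), on $\{\tau_n>m\}$,
$$\big|\mathrm E[\psi_{m+1}(\zeta_{m+1})\mid\mathcal F_m]-\psi_m(\zeta_m)\big|\lesssim\frac{m^{-2}}r+\frac{m^{-2}n^{-1/2}}{r^2}+\frac{m^{-3}}{r^3}.$$
The sum of the right side over $m\ge n$ is $O(n^{-1/5})$. Telescoping up to $\min(\tau_n,n^2)$ and using (16), we get
$$|\mathrm E\psi_{n^2}(\zeta_{n^2})-\mathrm E\psi_n(\zeta_n)|\le Cn^{-c}.$$
By (16) applied at $n^2$, we have $|\zeta-\zeta_{n^2}|\lesssim n^{-1}$ outside an event of probability $Cn^{-c}$. We may thus replace $\zeta_{n^2}$ by $\zeta$ in the last display.

Let $\bar\psi$ be the convolution of $\psi$ with the centred Gaussian law of covariance $\sum_{n\le j<n^2}S^\circ_j$. By (18), its Lipschitz constant is $\lesssim n^{1/2}$, so $|\psi_n-\bar\psi|\lesssim n^{-1/10}$. With $G$ an independent standard Gaussian vector, we conclude that
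$$|\mathrm E\psi(\zeta+rG)-\mathrm E\bar\psi(\zeta_n)|\le Cn^{-c}.\tag{20}$$

*Step 4: the density.* The bound (20) is uniform in $\psi$, and $\bar\psi$ does not depend on $r$. Let $p_j$ be the density of $\zeta+2^{-3j/5}G$. Using (20) with $n=2^j$ and the two values $r=2^{-3j/5}$ and $r=2^{-3(j+1)/5}$ gives $\|p_j-p_{j+1}\|_{L^1}\le C2^{-cj}$. Hence $p_j$ converges in $L^1$, and its limit is a density for $\zeta$. ∎

**Proof of Theorem 1**

Normalize payoffs as in (2). After a linear change of time, (4) has the form (5) with
$$R^i=-\frac{\varepsilon V^iF^i}{1+\varepsilon V^i}.$$
Since $\|R\|_{C^1(\Delta)}\le C\varepsilon$, Lemma 6 applies for small $\varepsilon$. Since $\zeta$ has a density, the trajectory $\Phi_t(\zeta)$ almost surely converges, in $\Delta$, to a strict equilibrium $a^*$. By Theorem 3, so does $x(n)$.

By $(*)$, the trajectory converges exponentially fast in $t$. Also $V(a^*)=u(a^*)$, because $V=\mathcal TV$ and $a^*$ is a rest point. Along the trajectory, the derivative of $\log(x^i_k/x^i_{a^*_i})$ therefore equals
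$$\frac{\pi^i(k,a^*_{-i})}{\pi^i(a^*)}-1$$
up to an integrable error. Integrating, setting $t=\log n$ and applying Theorem 3 gives the power law. ∎

For Theorem 2, the actions are $-1$ and $+1$, and all payoffs are at least one. Write $\xi^i=\log(b^i_+/b^i_-)$ and $f^i=\pi^i(+1,\cdot)-\pi^i(-1,\cdot)$, and let $F^i$ be the expectation of $f^i$. For a pure profile $s$, let $p_n(s)$ be its probability under $x(n)$, and put $\rho^i(s)=f^i(s_{-i})/\pi^i(s)$. Constants now depend only on the game.

**Lemma 9** *There is $b_0$ with the following property. Suppose that at a round $n_0\ge\max(b_0,\max_i\gamma^i(0))$ all propensities are at least $b_0$. Then, with conditional probability at least $1/2$, the following hold for all $i$, all $s$ and all $n_0\le n'\le n''$:*
$$\Big|\xi^i(n'')-\xi^i(n')-\sum_{n'\le n<n''}\frac{F^i(x(n))}{\gamma^i(n)}\Big|\le1,\tag{21}$$
$$\Big|\xi^i(n'')-\xi^i(n')-\rho^i(s)\log\frac{n''}{n'}\Big|\le C+C\sum_{n'\le n<n''}\frac{1-p_n(s)}n.\tag{22}$$

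**Proof.** For $n\geq n_0$ we have $n\le\gamma^i(n)\le Cn$. Let $b(n)$ be the smallest propensity. The increment of $\xi^i$ is $a_i\log(1+\pi^i(a)/b^i_{a_i})$. Its conditional mean is $F^i/\gamma^i+O(1/(nb(n)))$, and its conditional second moment is $O(1/(nb(n)))$.

By (14) with $p=1$, we have $\mathrm E[1/b(n)\mid\mathcal F_{n_0}]\le Cb_0^{-1}(n_0/n)^c$. Both $O(\cdot)$ terms therefore have expected sum at most $C/b_0$. For large $b_0$, the inequalities of Markov and Doob give (21) with probability at least $3/4$. Doob's inequality also shows that, with probability at least $3/4$, all the sums
$$\sum_{n'\le n<n''}\frac{\mathbf 1\{a(n)=s\}-p_n(s)}{n}$$
are at most one in modulus.

Suppose both events occur. We have $|F^i(x(n))-f^i(s_{-i})|\le C(1-p_n(s))$ and
$$\Big|\frac1{\gamma^i(n)}-\frac1{n\pi^i(s)}\Big|\le\frac{C}{n^2}\big(n'+\#\{m\in[n',n):a(m)\ne s\}\big).$$
The sum of the right side over $n'\le n<n''$ is at most $C+C\sum_{n'\le m<n''}\mathbf 1\{a(m)\ne s\}/m$. Thus (22) follows from (21). ∎

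**Proof of Theorem 2**

*Step 1: the game.* Place $N=2q+1\ge5$ players on a ring, with indices taken modulo $N$. Let $\chi^i(a_{-i})$ be the indicator of
$$a_{i+1}=\dots=a_{i+q-1}\ne a_{i+q}=\dots=a_{i+2q}.$$
For $\alpha,\beta>0$ and $0<\eta\le\alpha/(4q)$, set
$$\pi^i(a)=1+\alpha\mathbf 1\{a_i=a_{i-1}\}+\beta\chi^i(a_{-i})+\eta\,\#\{j\ne i:a_j=a_i\}.$$
Then $f^i=\alpha a_{i-1}+\eta\sum_{j\ne i}a_j$. The game is strictly supermodular and without ties. Each player wants to copy her predecessor, so the pure equilibria are the two unanimous profiles. The game is invariant under rotations of the ring and under reversal of all signs.

*Step 2: the return map.* Let $s$ be the profile in which players $1,\dots,q$ choose $+1$ and the others choose $-1$. Only players $q+1$ and $1$ wish to switch, and only player $1$ receives the bonus $\beta$. List the players in the order
$$q+1,\;1,\;q+2,\;2,\;\dots,\;2q,\;q,\;N.$$
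If $i$ is in position $j$ of this list, put $z_j=s_i\xi^i$. In this order, the rates $s_i\rho^i(s)$ are $-r_1,-r_2,r_3,\dots,r_N$, with all $r_j>0$. As $\eta\to0$,
$$r_1\to\alpha,\qquad r_2\to\frac\alpha{1+\beta},\qquad r_j\to\frac\alpha{1+\alpha}\quad(j\ge3).$$

Suppose the player in position $1$ switches. Relabelling each $i$ as $i+q$ and reversing all signs turns the new profile back into $s$. Position $j+1$ becomes position $j$, and position $1$ becomes position $N$.

If $z_N=0$ and the $z_j$ move at the above rates until $z_1=0$, the relabelled vector is the image of $(z_1,\dots,z_{N-1})$ under the linear map
$$(Tz)_1=z_2-\frac{r_2}{r_1}z_1,\qquad(Tz)_j=z_{j+1}+\frac{r_{j+1}}{r_1}z_1\quad(2\le j\le N-1).$$
Its characteristic polynomial is
$$\lambda^{N-1}+\frac{r_2}{r_1}\lambda^{N-2}-\sum_{j=3}^N\frac{r_j}{r_1}\lambda^{N-j}.\tag{23}$$

*Step 3: the parameters.* We need (23) to have a simple root $\lambda>1$ that strictly exceeds all other roots in modulus. This property survives small changes of the coefficients.

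For (a), take $N=5$, $\alpha=1$ and $\beta=2$. As $\eta\to0$, six times (23) tends to
$$P(\lambda)=6\lambda^4+2\lambda^3-3\lambda^2-3\lambda-3.$$
By Descartes' rule, $P$ has exactly one positive root, which exceeds one because $P(1)<0$. Also, $P>0$ on $(-\infty,-1]$ and $P(-1/2)<0$. So all negative roots exceed $-1$, and one lies in $(-1,-1/2)$. The product of the four roots is $-1/2$, so any nonreal pair has modulus less than one. Any small enough $\eta$ will therefore do.

For (b), take $\beta=\omega/2$ and put $\theta=1/(1+\beta)<1$. Let $\eta\to0$ and then $\alpha\to0$. The product of (23) and $\lambda-1$ tends to
$$\lambda^{N-2}g(\lambda)+1,\qquad g(\lambda)=\lambda^2-(1-\theta)\lambda-(1+\theta).$$
Since $g(-\sqrt2)>0>g(\sqrt2)$, the quadratic $g$ has one root inside the circle $|\lambda|=\sqrt2$ and one outside. For large odd $N$, we have $|\lambda^{N-2}g(\lambda)|>1$ on that circle. By Rouché's theorem, exactly one root of $\lambda^{N-2}g(\lambda)+1$ is not inside it. This root lies in $(\sqrt2,\infty)$, because the polynomial is negative at $\sqrt2$. Fix such an $N$, then a small $\alpha$, and then a small $\eta$, so that the root property holds and all payoffs lie in $[1,1+\omega]$.

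In either case, let $e$ be the eigenvector of $T$ for $\lambda$, with $e_1=1$. Solving for $e_{N-1},\dots,e_2$ in turn shows that all its coordinates are positive. On the complementary invariant subspace, choose a norm in which $T$ has norm $\lambda'<\lambda$. Let $\mathcal C$ be the set of vectors $Le+z'$, with $z'$ in that subspace, $\|z'\|\le c_0L$ and $L\ge L_1$.

Choose $c_0$ small. Then vectors in $\mathcal C$ are positive, and the linear motion of Step 2 keeps $z_2,\dots,z_{N-1}$ above $2c_1L$ for some $c_1>0$. Indeed, only $z_2$ decreases, and it ends at $(Tz)_1$. The constant $L_1$ will be taken large.

*Step 4: one switch of the stochastic process.* Work on the event of Lemma 9, with $b_0$ so large that all increments of $\xi$ are at most one. Suppose that at some round $n'\ge n_0$ we have $(z_1,\dots,z_{N-1})\in\mathcal C$ and $|z_N|\le1$. Let $n''$ be the first later round at which either $z_1\le0$ or one of $z_2,\dots,z_{N-1}$ is below $c_1L$.

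The predecessors of the players in positions $1$ and $N$ occupy positions $N-1$ and $N-2$. Before $n''$, they choose their actions in $s$ with probability close to one. Hence $s_iF^i\le-\alpha/4$ in position $1$, and $s_iF^i\ge\alpha/4$ in position $N$. By (21), $n''$ is finite, $\log(n''/n')\le CL$, and for $n'\le n\le n''$,
$$z_1(n)\ge c\log(n''/n)-2,\qquad z_N(n)\ge c\log(n/n')-2.$$
Since $1-p_n(s)\le\sum_j\exp(-z_j(n))$, it follows that
$$\sum_{n'\le n<n''}\frac{1-p_n(s)}n\le C+CL\exp(-c_1L)\le C.$$

By (22), the process stays within distance $C$ of the linear motion up to round $n''$, with $C$ independent of $L$. Since $z_1(n'')\ge-1$, we get $\log(n''/n')\le z_1(n')/r_1+C$. Consequently $z_j(n'')\ge2c_1L-C>c_1L$ for $2\le j\le N-1$. So the spell ends with $z_1(n'')\in[-1,0]$.

After relabelling, we again have $|z_N|\le1$, and the other coordinates equal $Tz+O(1)$. For large $L_1$ this vector lies in $\mathcal C$, because $\lambda'<\lambda$, and its coefficient on $e$ is at least $(1+\lambda)L/2$. The argument can therefore be repeated forever, with $L\to\infty$.

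Each player switches once in every $N$ spells, and her mixed strategy approaches each of her two actions along a subsequence. Throughout each spell, the players in positions $2$ and $3$ choose opposite actions with a probability that tends to one. The weight on the pure equilibria therefore tends to zero.

*Step 5: entering the cycle.* Fix target log odds that correspond to $(z_1,\dots,z_{N-1})=2L_1e$ and $z_N=0$. Consider the history in which each player chooses $+1$ exactly when her log odds are below target. Along this history the log odds converge to the target, and all propensities tend to infinity. The hypotheses of Lemma 9 and Step 4 thus hold after finitely many rounds. Every finite history has positive probability, which completes the proof. ∎

## References

BEGGS, A.W. (2005), "On the Convergence of Reinforcement Learning," *Journal of Economic Theory*, **122**, 1–36.

BENAÏM, M. (1999), "Dynamics of Stochastic Approximation Algorithms," *Séminaire de Probabilités*, **33**, 1–68.

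BENAÏM, M. AND M. FAURE (2012), "Stochastic Approximation, Cooperative Dynamics and Supermodular Games," *Annals of Applied Probability*, **22**, 2133–2164.

BENAÏM, M. AND M.W. HIRSCH (1996), "Asymptotic Pseudotrajectories and Chain Recurrent Flows, with Applications," *Journal of Dynamics and Differential Equations*, **8**, 141–176.

BERGER, U. (2007), "Two More Classes of Games with the Continuous-Time Fictitious Play Property," *Games and Economic Behavior*, **60**, 247–261.

BIGGAR, O. AND C. PAPADIMITRIOU (2026), "Computing Stable Limit Cycles of Learning in Games," arXiv:2602.11315.

BIRKHOFF, G. (1957), "Extensions of Jentzsch's Theorem," *Transactions of the American Mathematical Society*, **85**, 219–227.

D'ANDREA, M., F. GENSBITTEL AND J. RENAULT (2024), "Games Played by Exponential Weights Algorithms," arXiv:2407.06676.

EREV, I. AND A.E. ROTH (1998), "Predicting How People Play Games: Reinforcement Learning in Experimental Games with Unique, Mixed Strategy Equilibria," *American Economic Review*, **88**, 848–881.

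FENICHEL, N. (1979), "Geometric Singular Perturbation Theory for Ordinary Differential Equations," *Journal of Differential Equations*, **31**, 53–98.

FORNI, F. AND R. SEPULCHRE (2016), "Differentially Positive Systems," *IEEE Transactions on Automatic Control*, **61**, 346–359.

FOURNIER, N. AND J. PRINTEMS (2010), "Absolute Continuity for Some One-Dimensional Processes," *Bernoulli*, **16**, 343–360.

HIRSCH, M.W. (1985), "Systems of Differential Equations That Are Competitive or Cooperative II: Convergence Almost Everywhere," *SIAM Journal on Mathematical Analysis*, **16**, 423–439.

HOFBAUER, J. AND W.H. SANDHOLM (2002), "On the Global Convergence of Stochastic Fictitious Play," *Econometrica*, **70**, 2265–2294.

HOPKINS, E. (2002), "Two Competing Models of How People Learn in Games," *Econometrica*, **70**, 2141–2166.

HOPKINS, E. AND M. POSCH (2005), "Attainability of Boundary Points under Reinforcement Learning," *Games and Economic Behavior*, **53**, 110–125.

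IANNI, A. (2007), "Learning Strict Nash Equilibria through Reinforcement," EUI Working Paper ECO 2007/21.

KRISHNA, V. AND T. SJÖSTRÖM (1998), "On the Convergence of Fictitious Play," *Mathematics of Operations Research*, **23**, 479–511.

LASLIER, J.-F., R. TOPOL AND B. WALLISER (2001), "A Behavioral Learning Process in Games," *Games and Economic Behavior*, **37**, 340–366.

MILGROM, P. AND J. ROBERTS (1990), "Rationalizability, Learning, and Equilibrium in Games with Strategic Complementarities," *Econometrica*, **58**, 1255–1277.

ROTH, A.E. AND I. EREV (1995), "Learning in Extensive-Form Games: Experimental Data and Simple Dynamic Models in the Intermediate Term," *Games and Economic Behavior*, **8**, 164–212.

SHAPLEY, L.S. (1964), "Some Topics in Two-Person Games," in *Advances in Game Theory*, Princeton University Press, 1–28.

WANG, L. AND E.D. SONTAG (2008), "Singularly Perturbed Monotone Systems and an Application to Double Phosphorylation Cycles," *Journal of Nonlinear Science*, **18**, 527–550.
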